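\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{\bf The minimax Hamming risk of variable selection\\ for an arbitrary joint law of the relevant variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable selection when the irrelevant variables carry independent noise, while the observations attached to at most $s$ relevant variables have an arbitrary exchangeable joint density. For every such model and all $s\le d$, we determine the minimax Hamming risk and the minimax probability of wrong recovery to within absolute constant factors. To compute the risk, one applies a penalized likelihood rule to a random part of the relevant variables alone and counts the variables that it discards. No regularity or concentration condition is needed, and no logarithmic factor is lost, however small the risk. The result extends to an unknown density ranging over an arbitrary class. It yields necessary and sufficient conditions for almost full and exact recovery. When $s$ is known, we give complementary bounds and use them to find the sharp phase transitions of a crowdsourcing model with a rare class and unknown workers.
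\end{abstract}

\section{Introduction}

The limits of variable selection are well understood when the observations are independent given the set of relevant variables. Suppose that at most $s$ out of $d$ observations have density $f_1$ and the others have density $f_0$. Butucea, Ndaoud, Stepanova and Tsybakov \cite{BNST} showed that the minimax Hamming risk is then governed by the quantity
\begin{equation}\label{bnst}
\int \min\{sf_1,(d-s)f_0\},
\end{equation}
which is the risk of coordinate-wise likelihood ratio tests. Their bounds are nonasymptotic and hold for every pair $(f_0,f_1)$, so that phase transitions follow by evaluating one explicit expression. In many problems, however, the relevant variables are tied together by a common unknown parameter, a response or a network. No one-dimensional test can then describe the risk.

In this paper, we find the counterpart of \eqref{bnst} for such problems. Write $[d]=\{1,\dots,d\}$. We observe an array $X=(X_e)_{e\subseteq[d]}$, where $X_{\{j\}}$ is attached to variable $j$, $X_{\{i,j\}}$ to a pair, $X_\emptyset$ to no variable, and so on. Any of these may be trivial. Under the noise distribution $\Pb_0$, the $X_e$ are independent and the law of $X_e$ depends only on $|e|$. Set $\F_U=\sigma(X_e:e\subseteq U)$.

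A \emph{model} is any $\F_{[s]}$-measurable function $L_{[s]}\ge0$ that is invariant under permutations of $[s]$ and satisfies $\E_0(L_{[s]}\mid\F_\emptyset)=1$. We put $L_{[k]}=\E_0(L_{[s]}\mid\F_{[k]})$ and define $L_S$ for all $|S|\le s$ by relabeling. If $S$ is the set of relevant variables, $X$ has the distribution
\begin{equation}\label{model}
d\Pb_S=L_S\,d\Pb_0 .
\end{equation}
The definition makes sense for any number of variables. It implies $L_\emptyset=1$ and
\begin{equation}\label{proj}
\E_0(L_S\mid\F_U)=L_{S\cap U}.
\end{equation}
Here are four instances.
\begin{itemize}
\item Independent observations: $L_S=\prod_{j\in S}(f_1/f_0)(X_{\{j\}})$.
\item A common unknown alternative: $L_S=\int\prod_{j\in S}(f_\alpha/f_0)(X_{\{j\}})\,d\pi(\alpha)$. This includes crowdsourcing with unknown worker sensitivities.
\item Regression with i.i.d.\ columns $X_{\{j\}}$ and a response vector $X_\emptyset$, with any link and any noise for which the density $L_{[s]}$ exists, after symmetrization over the relevant columns. When $|S|<s$, the other $s-|S|$ covariates are unobserved.
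\item A community hidden in a random weighted graph or hypergraph, with arbitrarily dependent edges inside the community.
\end{itemize}

A \emph{selector} $\hat S$ is a possibly randomized estimator of $S$. Its Hamming loss is $|\hat S\triangle S|$. We consider the minimax Hamming risk and the minimax probability of wrong recovery,
\[
R(d,s)=\inf_{\hat S}\max_{|S|\le s}\E_S|\hat S\triangle S|,\qquad
Q(d,s)=\inf_{\hat S}\max_{|S|\le s}\Pb_S(\hat S\ne S).
\]

Most of the literature treats one model at a time. The independent case is developed further in \cite{BMNT}, Gaussian regression is studied in \cite{NT}, and a community with independent edges in \cite{HWX}. All-or-nothing transitions for particular regression models are established in \cite{RXZ,LBM,NZ}. For general regression models, \cite{AAS,SC} give necessary conditions and sufficient conditions based on mutual information, which match in certain regimes.

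The closest general results concern subgraphs planted in independent noise \cite{MNSSZ,LPRZ,HL,Hul}. In particular, Lee, Pernice, Rajaraman and Zadik \cite{LPRZ} consider an arbitrary family of sets planted in Bernoulli noise. Using fractional expectation thresholds, they locate up to a constant the noise level at which the error crosses a given fraction of $s$. These papers allow structured families of supports, which we do not. On the other hand, their observations are independent given the planted structure, and they determine thresholds or the risk on the scale $s$.

The present paper gives the order of the risk itself, on every scale and for every model \eqref{model}. To our knowledge, no such characterization was previously available for dependent observations. Section~\ref{sec:main} states the result. Section~\ref{sec:ext} extends it to an unknown model and gives complementary bounds for known $|S|$. Section~\ref{sec:asymp} derives phase transitions. All proofs are collected in the Appendix. They borrow posterior resampling and a conditional first moment argument from the proof of the spread lemma in \cite{MNSZ}; see also \cite{FKNP}.

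\section{Nonasymptotic minimax bounds}\label{sec:main}

Throughout, $1\le s\le d$, and $c,C$ denote positive absolute constants. For $|V|\le s$ and $\lambda>0$, define a probability distribution on the subsets of $V$ by
\begin{equation}\label{gibbs}
g_\lambda(A\mid V)=\frac{\lambda^{|A|}L_A}{\sum_{A'\subseteq V}\lambda^{|A'|}L_{A'}},\qquad A\subseteq V.
\end{equation}
This is a randomized penalized likelihood rule, with penalty $\log(1/\lambda)$ per variable, that sees only the variables in $V$. Suppose that all of them are relevant and that $|V|=v$. The expected number of discarded variables and the probability of discarding at least one are
\[
\psi_v(\lambda)=\E_V\sum_{A\subseteq V}|V\sm A|\,g_\lambda(A\mid V),\qquad
\varphi_v(\lambda)=1-\E_V\,g_\lambda(V\mid V).
\]
Let $b_k(v)=\binom kv3^v4^{-k}$ be the binomial probabilities with parameters $k$ and $3/4$. Set
\[
\Psi(d,s)=\max_{1\le k\le s}\sum_{v=0}^k b_k(v)\,\psi_v(k/d),\qquad
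\Pi(d,s)=\max_{1\le k\le s}\sum_{v=0}^k b_k(v)\,\varphi_v(k/d).
\]
The irrelevant variables enter these expressions only through the penalty.

\begin{theorem}\label{t:up}
For every model and all $s\le d$, we have $R(d,s)\le C\,\Psi(d,s)$.
\end{theorem}

The next theorem shows that no selector can do essentially better.

\begin{theorem}\label{t:low}
For every model and all $s\le d$, we have $R(d,s)\ge c\,\Psi(d,s)$.
\end{theorem}

Thus $R(d,s)\asymp\Psi(d,s)$, with constants that depend neither on the model nor on $d$ and $s$. For independent observations, \eqref{gibbs} is a product measure and
\[
\Psi(d,s)=\frac34\int\frac{sf_1\cdot df_0}{sf_1+df_0}.
\]
For $s\le d/2$, this is of the same order as \eqref{bnst}.

The probability of wrong recovery obeys the same principle.

\begin{theorem}\label{t:wrong}
For every model and all $s\le d$, we have $c\,\Pi(d,s)\le Q(d,s)\le C\,\Pi(d,s)$.
\end{theorem}

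\begin{remark}\rm
The difficulty in Theorems~\ref{t:up} and~\ref{t:low} is to avoid a logarithm. A set of $r$ errors can have entropy of order $r\log d$, and Fano's inequality and union bounds lose this factor. We run a selector on two independent half-samples and consider the variables missed both times. A miss probability $\gamma$ becomes $\gamma^2$, whose binary entropy is $O(\gamma)$. Given the full data, the set of missed variables therefore has entropy $O(r)$. This fact is used in both directions.
\end{remark}

\begin{remark}\rm
The constants are large and we have not optimized them. The upper bounds are obtained from Bayes selectors, with no claim about computing time. The independence of the noise is used in an essential way.
\end{remark}

\section{Generalizations and extensions}\label{sec:ext}

\subsection{Unknown distribution of the relevant variables}

Let $\{L^\alpha,\alpha\in\mathcal A\}$ be any family of models with the same $\Pb_0$ and $s$. Let $R_{\mathcal A}(d,s)$ be the minimax Hamming risk when the supremum is taken over both $\alpha\in\mathcal A$ and $|S|\le s$. For a finitely supported probability $\pi$ on $\mathcal A\times\{0,\dots,s\}$, set
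\[
w_\pi(A)=\frac{|A|!}{d^{|A|}}\sum_{\alpha,k}\pi(\alpha,k)\,b_k(|A|)\,L^\alpha_A .
\]
Draw $(\alpha,k)$ from $\pi$, a set $V$ whose size has law $b_k$, and data from $\Pb^\alpha_V$. Then draw $G\subseteq V$ with probability proportional to $w_\pi(G)$, and put $\Psi_\pi=\E|V\sm G|$.

\begin{theorem}\label{t:class}
For every family $\mathcal A$ and all $s\le d$,
\[
c\,\sup_\pi\Psi_\pi\le R_{\mathcal A}(d,s)\le C\,\sup_\pi\Psi_\pi .
\]
\end{theorem}

No monotone likelihood ratio, entropy or convexity condition is imposed on $\mathcal A$.

\subsection{Known number of relevant variables}

Let $R^=(d,s)$ and $Q^=(d,s)$ be the minimax risks over the sets with $|S|=s$. The functions $\psi$ and $\varphi$ also control these risks, now with leading constant one for the Hamming loss.

\begin{theorem}\label{t:exact}
For every model, all $s\le d/2$, $K\ge4$ and $1\le v\le s$,
\begin{align}
\psi_s\Big(\frac{Ks}d\Big)-\frac{s}{\log K}&\le R^=(d,s)\le\psi_s\Big(\frac s{Kd}\Big)+\frac{e^2s}K,\label{exH}\\
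\varphi_s\Big(\frac{Ks}d\Big)-\frac4K&\le Q^=(d,s)\le\frac{2s}v\,\varphi_v\Big(\frac{s-v+1}d\Big).\label{exQ}
\end{align}
The upper bound in \eqref{exH} holds for the selector that draws a set $T$, $|T|\le s$, with probability proportional to $(es/(Kd))^{|T|}L_T$.
\end{theorem}

In applications, one lets $K$ grow slowly and takes $v=\lceil(1-\varepsilon)s\rceil$. All four penalties are then close to $\log(d/s)$. The two sides of \eqref{exQ} need not agree in a model that is sensitive to the loss of a small fraction of the relevant variables.

\section{Asymptotic analysis. Phase transitions}\label{sec:asymp}

Now let $d\to\infty$, with $s=s_d$ and the model depending on $d$ in any way. As in \cite{BNST}, we say that \emph{almost full recovery} is possible if $R(d,s)/s\to0$, and that \emph{exact recovery} is possible if $R(d,s)\to0$. Section~\ref{sec:main} immediately gives the following criteria.

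\begin{theorem}\label{t:iff}
For every sequence of models:
\begin{itemize}
\item[(i)] almost full recovery is possible if and only if $\Psi(d,s)/s\to0$;
\item[(ii)] exact recovery is possible if and only if $\Psi(d,s)\to0$;
\item[(iii)] $Q(d,s)\to0$ if and only if $\Pi(d,s)\to0$.
\end{itemize}
\end{theorem}

We conclude with an example in which Theorem~\ref{t:exact} gives sharp constants. It is a Gaussian version of the sparse crowdsourcing problem of \cite{BNST} with unknown workers. Each of $m$ workers scores $d$ items, exactly $s$ of which are positive. The vector of scores of item $j$ is
\[
X_j=I(j\in S)\,\theta+\xi_j,\qquad \xi_j\sim\mathcal N(0,I_m),\quad\theta\sim\mathcal N(0,a^2I_m/m),
\]
where $\theta,\xi_1,\dots,\xi_d$ are independent and the vector $\theta$ of sensitivities is not observed. Define two effective signal strengths by
\[
a_1^2=a^2\Big(1-\frac{\log(1+\nu)}{\nu}\Big),\qquad a_2^2=a^2\,\frac{\nu}{1+\nu},\qquad\text{where }\nu=\frac{sa^2}m .
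\]
We compare them with the critical values for known $\theta$ from \cite{BNST}:
\[
r_1=\frac{a_1}{\sqrt{2\log(d/s)}},\qquad r_2=\frac{a_2}{\sqrt{2\log d}+\sqrt{2\log s}} .
\]

\begin{theorem}\label{t:crowd}
Let $s=\lfloor d^{1-\beta}\rfloor$ with $\beta\in(0,1)$, and let $m\to\infty$ at any rate.
\begin{itemize}
\item[(i)] If $\liminf r_1>1$, then $R^=(d,s)/s\to0$. If $\limsup r_1<1$, then $R^=(d,s)/s\to1$.
\item[(ii)] If $\liminf\min(r_1,r_2)>1$, then $Q^=(d,s)\to0$. If $\limsup\min(r_1,r_2)<1$, then $Q^=(d,s)\to1$.
\end{itemize}
\end{theorem}

If $m=o(s\log d)$, not knowing the workers costs nothing to first order. If $m/(s\log d)\to\infty$, then $a_2^2\sim2a_1^2$ near the critical values, and for $\beta>8/9$ the two transitions coincide. The problem then passes directly from no recovery to recovery of the whole set $S$. A similar merging is known for a hidden community \cite{HWX}.

\section*{Appendix}

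We write $(k)_a=k(k-1)\cdots(k-a+1)$ and use two standard facts. First, for probabilities $\mu,\mu'$ and a function $F\ge0$,
\begin{equation}\label{DV}
\E_{\mu'}\log F\le \mathrm{KL}(\mu'\|\mu)+\log\E_\mu F .
\end{equation}
Second, for a dominated family and a finite action space, the minimax risk of randomized rules equals the supremum of the Bayes risks over finitely supported priors. This is Ky Fan's theorem \cite{Fan} applied to the weak-$*$ compact convex set of rules. Since the Bayes risk is concave, permutation invariant priors suffice.

For $|S|=k$ and $V\subseteq S$, let $\mu_S(V)=3^{|V|}4^{-k}$. Set
\[
h_k(V)=g_{2k/d}(V\mid V),\qquad
\tau(S)=-\log\sum_{V\subseteq S}\mu_S(V)h_k(V),\qquad \Gamma_k=\E_S\tau(S),
\]
with $\tau(\emptyset)=0$. Let $\Psi_k$ and $\Pi_k$ be the $k$th terms under the maxima defining $\Psi(d,s)$ and $\Pi(d,s)$. Since $g_\lambda(V\mid V)$ increases with $\lambda$,
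\begin{equation}\label{small}
\sum_vb_k(v)\varphi_v(2k/d)=\E_S\big(1-e^{-\tau(S)}\big)\le\min(\Gamma_k,\Pi_k).
\end{equation}

\begin{lemma}\label{l1}
Consider the model on $n$ variables. Let $S$ have a permutation invariant prior $\pi$, put $\pi_k=\Pb(|S|=k)$, and draw $S'$ from the posterior. Let $k'\le k$, $1\le v\le k$, $x\ge1$ and $\lambda>0$. On the event $|S|=k$, let $V$ be a uniformly random subset of $S$ of size $v$. Then
\begin{multline*}
\E\big[g_\lambda(V\mid V)\,x^{|V\sm S'|};\ |S|=k,\ |S'|=k',\ V\not\subseteq S'\big]\\
\le\pi_{k'}\,\E_{[v]}\sum_{A\subsetneq[v]}\Big(\frac{x\lambda n}{k-v+1}\Big)^{v-|A|}g_\lambda(A\mid[v]).
\end{multline*}
\end{lemma}

\begin{proof}
The joint density of $(S,S',X)$ is $\pi(S)L_S\,\pi(S')L_{S'}/\sum_T\pi(T)L_T$. Fix $V$ and $S'$ and sum over $S$. This leaves at most $\binom kv^{-1}\pi(S')L_{S'}$.

Now fix $A=S'\cap V$, with $|A|=a$. The prior mass of the corresponding sets $S'$ is at most $\pi_{k'}(k)_a/(n)_a$. By \eqref{proj} and \eqref{gibbs},
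\[
\E_0[L_{S'}g_\lambda(V\mid V)]=\E_0[L_Ag_\lambda(V\mid V)]=\lambda^{v-a}\,\E_Vg_\lambda(A\mid V).
\]
There are $\binom nv$ sets $V$, and
\[
\binom nv\binom kv^{-1}\frac{(k)_a}{(n)_a}=\frac{(n-a)_{v-a}}{(k-a)_{v-a}}\le\Big(\frac n{k-v+1}\Big)^{v-a}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
We have $R(d,s)\le C\max_{k\le s}\Gamma_k$ and $Q(d,s)\le C\,\Pi(d,s)$.
\end{lemma}

\begin{proof}
Split $[d]$ into at most $1800$ groups, each of size at most $\max(1,d/900)$. By \eqref{proj}, the data on a group $W$ follow the same model with support $S\cap W$. It is therefore enough to bound the Bayes risks on one group, of size $n$, for an invariant prior. We use the posterior draw $S'$ as the selector.

Let $k=|S|$, $k'=|S'|$ and $\ell=|S\sm S'|$. Since $(S,S')$ is exchangeable,
\begin{equation}\label{sym}
\E|S\triangle S'|\le4\,\E[\ell;\,k\ge k'],\qquad \Pb(S\ne S')\le2\,\Pb(\ell\ge1,\,k\ge k').
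\end{equation}
Call $V\subseteq S$ \emph{good} if $k-|V|+1\ge k/50$. Other sets exist only if $k>50$. By Hoeffding's inequality, their $\mu_S$-mass is at most $e^{-k/10}\le0.1e^{-k/20}$. Put
\[
Y=\sum_{V\text{ good},\ V\not\subseteq S'}\mu_S(V)h_k(V)\,9^{|V\sm S'|}.
\]
Since $h_k\le1$ and $\sum_V\mu_S(V)9^{-|V\sm S'|}=3^{-\ell}$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{V\text{ good}}\mu_S(V)h_k(V)\Big)^2\le(1+Y)\,3^{-\ell}.
\]
Suppose that $\ell\ge1$ and $\tau(S)\le\ell/20$. The sum on the left is then at least $0.9e^{-\ell/20}$, whence
\[
Y\ge0.81\cdot2.7^\ell-1\ge0.43\cdot2.7^\ell\ge\ell\,2^\ell/3 .
\]
Consequently, in all cases,
\begin{equation}\label{point}
\ell\le20\,\tau(S)+3\cdot2^{-\ell}Y,\qquad I(\ell\ge1)\le21\big(1-e^{-\tau(S)}\big)+3\cdot2^{-\ell}Y .
\end{equation}

Apply Lemma~\ref{l1} with $x=9$ and $\lambda=2k/d$. If $n\le d/900$, then $x\lambda n/(k-v+1)\le1$ for good sets. Otherwise $n=1$, the exponent $v-|A|$ equals one, and this ratio is at most $18$. In view of \eqref{small}, for fixed $k\ge k'$,
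\[
\E[Y;\,|S|=k,\,|S'|=k']\le18\,\pi_{k'}\min(\Gamma_k,\Pi_k).
\]
Finally, $2^{-\ell}\le2^{-(k-k')}$. Summing over $k\ge k'$ and using \eqref{sym} and \eqref{point} proves the lemma.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{l3}
For all $1\le k\le s$ and $0<\delta\le1$,
\[
\Psi_k\le C\,R(d,s),\qquad \Gamma_k\le C\delta\,R(d,s)+C\log(2/\delta)\,\Psi_k .
\]
\end{lemma}

\begin{proof}
Take any selector, let $r$ be its maximal risk, and let $f_j$ be the conditional probability given $X$ that it selects $j$. For a set $W$ of at most $d$ variables, identified with a subset of $[d]$, put
\[
f^W=\{j\in W:\E_0(f_j\mid\F_W)\ge1/2\}.
\]
For larger $W$, cut $W$ into $\lceil|W|/d\rceil$ blocks and take the union. Then $f^W$ is $\F_W$-measurable and, by \eqref{proj},
\begin{equation}\label{fW}
\E_S|f^W\triangle(S\cap W)|\le2r(1+|W|/d)\qquad\text{for all }|S|\le s .
\end{equation}

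\emph{Step 1: an auxiliary experiment.} We work with $n>24d$ variables and will let $n\to\infty$. Put $q=24d/n$. Draw a uniformly random set $S\subseteq[n]$ of size $k$ and data $X^\circ\sim\Pb_S$. Independently, give each variable a \emph{mark}, which is a subset of $\{1,2\}$. On $S$, the four marks are equally likely. Outside $S$, the marks have the \emph{null law}, under which each nonempty mark has probability $q/3$. Let $U_i^\circ$ be the set of variables whose mark contains $i$, and let $V=S\cap(U_1^\circ\cup U_2^\circ)$.

Let $\G$ be generated by $S$, $X^\circ$ and the marks outside $S$. Given $\G$, the sets $U_1^\circ$ and $U_2^\circ$ are independent, and $V$ has law $\mu_S$.

Next, redraw the marks on $S\sm V$ from the null law, and redraw from $\Pb_0$ every $X^\circ_e$ such that $e$ meets $S\sm V$. Denote the result by $X,U_1,U_2$, and set $U=U_1\cup U_2$. From now on, $\Pb_0$ includes independent null marks, and $\F_A$ includes the indicators $I(j\in U)$, $j\in A$. Under $\Pb_0$, any two fields $\F_A$ and $\F_{A'}$ are independent given $\F_{A\cap A'}$.

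Put $\lambda=k/d$ and $w(A)=\lambda^{|A|}L_A$. By \eqref{proj}, the joint density of $V$ and $(X,U_1,U_2)$ is
\[
J(V)=c_{|V|}\,w(V)\,I(V\subseteq U),\qquad c_a=b_k(a)(q\lambda)^{-a}\binom na^{-1}.
\]
The function $J(V)$ is $\F_V$-measurable, and for $1\le a\le k$,
\begin{equation}\label{ca}
\frac{c_{a-1}}{c_a}=\frac{q\lambda(n-a+1)}{3(k-a+1)}\ge8 .
\end{equation}

Define a function of $(X,U_1,U_2)$ by
\[
T=\big\{j\in U:\ j\in f^{U_1\cup\{j\}}\ \text{or}\ j\in f^{U_2\cup\{j\}}\big\}.
\]
Both $\E|U_i|$ and $\E|U_i^\circ|$ are at most $k/2+16d$. By \eqref{fW}, each of $f^{U_i}(X)$ and $f^{U_i^\circ}(X^\circ)$ makes at most $35r$ errors on average. The set $U_i\cup\{j\}$ does not depend on the mark of $j$, and an element of $U$ lies in $U_i$ with probability $2/3$. Hence
\begin{equation}\label{Terr}
\E|T\sm V|\le105r,\qquad\E|V\sm T|\le53r .
\end{equation}
For $j\in S$, let $\gamma_{ij}=\Pb(j\notin f^{U_i^\circ\cup\{j\}}(X^\circ)\mid\G)$. In the same way, $\E\sum_{j\in S}\gamma_{ij}\le70r$. The redrawn marks are all empty except with probability at most $kq$. The conditional independence of $U_1^\circ$ and $U_2^\circ$ therefore gives
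\begin{equation}\label{square}
\Pb(j\in V\sm T\mid\G)\le\gamma_{1j}\gamma_{2j}+kq .
\end{equation}

\emph{Step 2: a chain $G\subseteq A\subseteq H\subseteq V$.} Using independent randomization, draw $G\subseteq V$ with probability $w(G)/Z(V)$, where $Z(V)=\sum_{G'\subseteq V}w(G')$. Put
\[
D=V\sm G,\qquad A=G\cup(V\cap T),\qquad M=V\sm A=D\sm T .
\]
Thus $\E|D|=\Psi_k$. Let $\kappa(\cdot\mid V)$ be the conditional law of $A$ given $V$ and $\F_V$. For nonrandom sets $A\subseteq H\subseteq V'$ of size at most $k$, define
\begin{align*}
u(A,V')&=2^{-|V'\sm A|}J(V')\,\kappa(A\mid V'), & u_+(A)&=\sum_{V'\supseteq A}u(A,V'),\\
y(A,H)&=\sum_{V'\supseteq H}\E_0\big(u(A,V')\mid\F_H\big), & y_+(H)&=\sum_{A\subseteq H}y(A,H).
\end{align*}
There are $2^{|V'\sm A|}$ sets between $A$ and $V'$, so that
\begin{equation}\label{ysum}
\sum_H\E_0\,y_+(H)=1 .
\end{equation}
For the random pair $(A,V)$, let $H$ maximize $y(A,H)$ over $A\subseteq H\subseteq V$, with a fixed rule for ties. Finally, set
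\[
Z'(H)=\sum_{G'\subseteq H}2^{-|H\sm G'|}w(G')=\frac{w(H)}{h_k(H)},
\]
and note that $\sum_{H'\subseteq V}2^{-|V\sm H'|}Z'(H')=Z(V)$.

\emph{Step 3: three changes of measure.} The following random variables are almost surely positive and finite:
\begin{gather*}
\Lambda_1=\frac{c_{|G|}Z(V)}{J(V)}\cdot\frac{\delta^{|A\sm G|}}{(1+\delta)^{|T\sm G|}}\cdot\frac{u(A,V)}{u_+(A)},\qquad
\Lambda_2=\frac{u_+(A)}{2^{|D|+|M|}\,y(A,H)},\\
\Lambda_3=\frac{y(A,H)}{y_+(H)}\cdot\frac{2^{-|V\sm H|}Z'(H)}{Z(V)\,\kappa(A\mid V)} .
\end{gather*}
We claim that each has expectation at most one. Below, $0/0=0$.

The joint density of $(V,G)$ and the data is $J(V)w(G)/Z(V)$. Therefore
\[
\E\Lambda_1\le\sum_G\E_0\Big[J(G)\sum_{G\subseteq A\subseteq G\cup T}\frac{\delta^{|A\sm G|}}{(1+\delta)^{|T\sm G|}}\sum_{V\supseteq A}\frac{u(A,V)}{u_+(A)}\Big]\le1 .
\]

For $\Lambda_2$, condition on $V$, $\F_V$ and $G$. The remaining data then have their law under $\Pb_0$. For each fixed $A'$ between $G$ and $V$,
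\[
\E_0\big(u_+(A')\mid\F_V\big)=\sum_{V'\supseteq A'}\E_0\big(u(A',V')\mid\F_{V\cap V'}\big)\le2^{|V\sm A'|}\max_{A'\subseteq H'\subseteq V}y(A',H').
\]
Summing over the $2^{|D|}$ possible values $A'$ of $A$ gives $\E\Lambda_2\le1$.

For $\Lambda_3$, condition on $V$ and $\F_V$. Then $A$ has law $\kappa$, and $H$ is a function of $A$. The conditional expectation is at most
\[
\sum_{H'\subseteq V}\frac{2^{-|V\sm H'|}Z'(H')}{Z(V)}\sum_{A'\subseteq H'}\frac{y(A',H')}{y_+(H')}\le1 .
\]

By Jensen's inequality, $\E\log(\Lambda_1\Lambda_2\Lambda_3)\le0$. The product telescopes:
\[
\Lambda_1\Lambda_2\Lambda_3=\frac{c_{|G|}}{c_{|H|}}\cdot\frac{\delta^{|A\sm G|}}{(1+\delta)^{|T\sm G|}}\cdot2^{-|D|-2|M|-|V\sm H|}\cdot\frac{J(H)}{y_+(H)\,h_k(H)} .
\]
We have $|V\sm H|\le|M|$, $|A\sm G|\le|D|$ and $|T\sm G|\le|T\sm V|+|D|$. By \eqref{ca}, $c_{|G|}/c_{|H|}\ge8^{|D|-|M|}$. It follows that
\begin{equation}\label{chain}
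\E\log\frac1{h_k(H)}+\Psi_k\log(2\delta)\le\E\log\frac{y_+(H)}{J(H)}+\delta\,\E|T\sm V|+\E|M|\log64 .
\end{equation}

\emph{Step 4: the law of $H$ is close to $\mu_S$.} Let $\Delta=\E\,\mathrm{KL}(\mathrm{Law}(H\mid\G)\,\|\,\mu_S)$. On subsets of $V$, the arrays $X$ and $X^\circ$ coincide and all indicators $I(j\in U)$ equal one. Thus $y_+(H)/J(H)$ and $h_k(H)$ are values at $H$ of $\G$-measurable functions. Apply \eqref{DV} conditionally on $\G$. Using Jensen's inequality and \eqref{ysum}, we obtain
\begin{equation}\label{useDV}
\E\log\frac{y_+(H)}{J(H)}\le\Delta+\log\E\frac{y_+(V)}{J(V)}\le\Delta,\qquad
\Gamma_k\le\Delta+\E\log\frac1{h_k(H)} .
\end{equation}

It remains to bound $\Delta$. Write $\mathrm{Ent}$ for the Shannon entropy. Since $\mu_S(H)=3^{-|V\sm H|}\mu_S(V)$,
\begin{align*}
\Delta&=\E|V\sm H|\log3+\mathrm{Ent}(V\mid\G)-\mathrm{Ent}(H\mid\G)\\
&\le\E|M|\log3+\mathrm{Ent}(V\sm H\mid\G).
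\end{align*}
Let $p_j=\Pb(j\in V\sm H\mid\G)$. By subadditivity, the last entropy is at most $\E\sum_{j\in S}p_j\log(e/p_j)$. We use the elementary inequality
\[
p\log(e/p)\le2\delta\sqrt p+p\log(e/\delta^2).
\]
Since $V\sm H\subseteq V\sm T$, \eqref{square} gives $\sqrt{p_j}\le(\gamma_{1j}+\gamma_{2j})/2+\sqrt{kq}$. Hence
\begin{equation}\label{Delta}
\Delta\le140\,\delta r+\E|M|\log(3e/\delta^2)+2k\sqrt{kq}.
\end{equation}
The last term vanishes as $n\to\infty$.

For the first assertion, take $\delta=1$ in \eqref{chain}--\eqref{Delta}, and use $h_k\le1$, $|M|\le|V\sm T|$ and \eqref{Terr}. This gives $\Psi_k\log2\le Cr$. For the second, use $\E|M|\le\E|D|=\Psi_k$ instead. Then
\[
\Gamma_k\le2\Delta+105\,\delta r+\Psi_k\log(32/\delta),
\]
and we substitute \eqref{Delta}. Finally, take the infimum over selectors.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:up} and~\ref{t:low}]
Theorem~\ref{t:low} is the first assertion of Lemma~\ref{l3}. The second assertion and Lemma~\ref{l2} give
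\[
R(d,s)\le C\delta\,R(d,s)+C\log(2/\delta)\,\Psi(d,s).
\]
Since $R(d,s)$ is finite, Theorem~\ref{t:up} follows on choosing $\delta$ with $C\delta\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:wrong}]
The upper bound is contained in Lemma~\ref{l2}. For the lower bound, use the experiment of Step~1 above. By \eqref{ca}, the posterior probability of the true $V$ is at most
\[
J(V)\Big/\sum_{G\subseteq V}J(G)\le g_{k/d}(V\mid V).
\]
If $V'$ is a posterior draw and $\hat V$ is any estimator, then $\Pi_k\le\Pb(V'\ne V)\le2\,\Pb(\hat V\ne V)$. Construct $\hat V$ by cutting $U$ into blocks of at most $d$ variables, completing each block with simulated noise, and applying a selector to it. The expected number of blocks is at most $26$, so that $\Pi_k\le52\,Q(d,s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:class}]
For a given $\pi$, let $g'(A\mid V)$ be the probability on subsets of $V$ proportional to $2^{|A|}w_\pi(A)$, and let $h(V)=g'(V\mid V)$. Define $\tau$ with $h$ in place of $h_k$, and put $\Gamma_\pi=\E\tau(S)$, where $(\alpha,|S|)\sim\pi$.

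In the proof of Lemma~\ref{l3}, draw $(\alpha,k)$ from $\pi$, include $\alpha$ in $\G$, and replace $w$ by $w_\pi$. The density $J$ keeps its form, with $c_a=d^a/(q^a(n)_a)$. Hence $c_{a-1}/c_a=24(n-a+1)/n\ge8$, which is \eqref{ca}. The rest is unchanged and yields
\[
\Psi_\pi\le CR_{\mathcal A},\qquad\Gamma_\pi\le C\delta R_{\mathcal A}+C\log(2/\delta)\Psi_\pi .
\]

It remains to show that $R_{\mathcal A}\le C\sup_\pi\Gamma_\pi$. Follow the proof of Lemma~\ref{l2}, calling every set good. The thinned support in a group of $n$ variables has density $J_n(A)=w_\pi(A)d^{|A|}/(n)_{|A|}$. On the event $k\ge k'$, we have $\mu_S(V)\le3^{|V|}4^{-k'}$. Summing the posterior over $(\alpha,S)$ as in Lemma~\ref{l1}, we get
\begin{align*}
\E[Y;\,k\ge k']&\le\sum_V\sum_{A\subsetneq V}27^{|V\sm A|}\,\E_0[J_n(A)h(V)]\\
&\le\sum_V\sum_{A\subsetneq V}\Big(\frac{54n}d\Big)^{|V\sm A|}\E_0[J_n(V)g'(A\mid V)]\le54\,\Gamma_\pi .
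\end{align*}
Together with \eqref{sym} and \eqref{point}, this gives the required bound. The choice of a small $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Let $S$ be uniform among the sets of size $s$, let $S'$ be a posterior draw, and write $Z(\lambda)=\sum_{A\subseteq S}\lambda^{|A|}L_A$. The function $\log Z$ is convex in $\log\lambda$, and its derivative has expectation $s-\psi_s(\lambda)$. Also, $\E_S(L_T\mid\F_S)=L_{T\cap S}$.

For the upper bound in \eqref{exH}, put $\lambda=s/(Kd)$. The normalizing constant of the selector is at least $Z(e\lambda)$. Two applications of Jensen's inequality give
\begin{align*}
\E_S|\hat S\triangle S|&\le\E_S\log\frac{\sum_T(e\lambda)^{|T|}L_Te^{|T\triangle S|}}{Z(e\lambda)}\\
&\le\E_S\log\frac{(1+e^2\lambda)^de^sZ(\lambda)}{Z(e\lambda)}\le e^2\lambda d+\psi_s(\lambda).
\end{align*}

For the lower bound, let $p_j$ be the posterior inclusion probabilities. The Bayes risk is at least $\E\sum_jp_j(1-p_j)=s-\E|S\cap S'|$. Let $\bar p=\binom ds^{-1}\sum_{|T|=s}L_T$ be the marginal density. A uniform set of size $s$ contains $A$ with probability at most $(s/d)^{|A|}$. By Jensen's inequality again,
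\[
\E|S\cap S'|\log K\le\E\log\frac{\binom ds^{-1}\sum_{|T|=s}K^{|T\cap S|}L_T}{\bar p}\le\E\log\frac{Z(Ks/d)}{\bar p}.
\]
Moreover, $Z(s/d)\le\sum_{|T|\le s}(s/d)^{|T|}L_T$, and this sum has $\Pb_0$-expectation at most $e^s$. Thus $\E\log(Z(s/d)/\bar p)\le s$. Convexity now gives $\E|S\cap S'|\le s-\psi_s(Ks/d)+s/\log K$.

For the upper bound in \eqref{exQ}, let $V$ be a uniform subset of $S$ of size $v$, and put $\lambda=(s-v+1)/d$. By Lemma~\ref{l1} with $x=1$,
\[
\frac vs\,\Pb(S'\ne S)\le\Pb(V\not\subseteq S')\le\varphi_v(\lambda)+\E[g_\lambda(V\mid V);\,V\not\subseteq S']\le2\varphi_v(\lambda).
\]

For the lower bound, put $\lambda=Ks/d$. We have $1-g_\lambda(S\mid S)\le\sum_{A\subsetneq S}\lambda^{-|S\sm A|}L_A/L_S$, and the events $\{\hat S=S\}$ are disjoint for distinct $S$. Hence, for any selector,
\[
\varphi_s(\lambda)-\Pb(\hat S\ne S)\le\sum_{\ell=1}^s\lambda^{-\ell}\binom d{s-\ell}\binom ds^{-1}\le\sum_{\ell\ge1}\Big(\frac2K\Big)^\ell\le\frac4K.\qedhere
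\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:crowd}]
Let $|V|=v\in[s/2,s]$. Within this proof, put $\nu=va^2/m$ and
\[
B=\frac{m\nu^2}{1+\nu},\qquad D(x)=\frac m2\big(x\nu-\log(1+x\nu)\big),\quad0\le x\le1 .
\]
The function $D$ is convex, $D(0)=0$ and $xB/2\le D'(x)\le B/2$. In particular, $B/4\le D(1)\le B/2$. For $v=s$, we have $D(1)=sa_1^2/2$ and $B=sa_2^2$. For $v\ge(1-\varepsilon)s$, both quantities are at least $1-2\varepsilon$ times these values.

Let $A\subsetneq V$, $|A|=xv$ and $t=1-x$. A Gaussian integral gives
\[
\log L_A=-\frac m2\log(1+x\nu)+\frac{\nu}{2v(1+x\nu)}\Big\|\sum_{j\in A}X_j\Big\|^2 .
\]
Under $\Pb_V$, we can write $\sum_{j\in V}X_j=\sqrt{v(1+\nu)}\,\zeta$ and $\sum_{j\in A}X_j=x\sum_{j\in V}X_j+\sqrt{vxt}\,\zeta_A$, where $\zeta$ and $\zeta_A$ are independent standard Gaussian vectors. Set $c_1=\nu x^2(1+\nu)/(1+x\nu)$ and $c_2=\nu xt/(1+x\nu)$. Then
\begin{equation}\label{LR}
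\log\frac{L_A}{L_V}=D(x)-D(1)-\frac{\nu-c_1}2(\|\zeta\|^2-m)+\sqrt{c_1c_2}\,\langle\zeta,\zeta_A\rangle+\frac{c_2}2(\|\zeta_A\|^2-m).
\end{equation}
Here $0\le\nu-c_1\le2t\nu$, $c_2\le t$, $mc_1c_2\le tB$ and $mc_2^2\le t^2B$.

We work on the event $|\|\zeta\|^2-m|\le\min(m,s)^{1/4}\sqrt m$, whose probability tends to one. Since $\nu\sqrt m\le B/\sqrt m+\sqrt B$, the term of \eqref{LR} containing $\|\zeta\|^2-m$ is $t\cdot o(B+s)$. Likewise, $\log L_V=D(1)+o(B+s)$. Integrating over $\zeta_A$, we obtain, uniformly in $A$ and $0<\rho\le1/2$,
\begin{equation}\label{mgf}
\log\E_V\big[(L_A/L_V)^\rho\mid\zeta\big]\le-\rho\big(D(1)-D(x)\big)+\frac{\rho^2}2(1+2t)tB+t\cdot o(B+s).
\end{equation}
We apply Theorem~\ref{t:exact} with $K=\log d$. All penalties then satisfy $\log(1/\lambda)\sim\log(d/s)$.

\emph{Upper bounds.} Let $\liminf r_1>1$, and take $v=s$ or $v=\lceil(1-\varepsilon)s\rceil$ with $\varepsilon$ small. Fix $t_0>0$. We have $D(1)-D(x)\ge tD(1)$, and there are only $2^v$ subsets. Thus \eqref{mgf} with a small fixed $\rho$ and the subadditivity of $z\mapsto z^\rho$ show that
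\[
\sum_{A:\,t\ge t_0}\lambda^{-|V\sm A|}L_A/L_V\to0\quad\text{in probability}.
\]
Hence $\psi_s(\lambda)/s\to0$, and $R^=(d,s)/s\to0$ by \eqref{exH}.

Suppose in addition that $\liminf r_2>1$. For $t<t_0$, use $D(1)-D(x)\ge t(1-t_0)B/2$ and take $\rho=\sqrt{\log s}/(\sqrt{\log s}+\sqrt{\log d})$. The conditional $\rho$th moment of the remaining sum is at most $\sum_{\ell\ge1}z^\ell$, where
\[
\log z=(1-\rho)\log s+\rho\log d-\frac B{2v}\big(\rho(1-\rho)-t_0\big)+o(B/v).
\]
The first two terms add up to $\rho(1-\rho)(\sqrt{\log s}+\sqrt{\log d})^2$. So $z\to0$ if $\varepsilon$ and $t_0$ are small. It follows that $\varphi_v(\lambda)\to0$, and $Q^=(d,s)\to0$ by \eqref{exQ}.

\emph{Lower bounds.} Take $v=s$. If $\limsup r_1<1$, then $B=O(s\log d)$, and \eqref{mgf} gives, for all $A\subseteq V$,
\[
\log\E_V[L_A^\rho\mid\zeta]\le\rho xD(1)+2\rho^2B+o(s\log d).
\]
For any fixed $x_0>0$, a small $\rho$ shows that $\sum_{|A|\ge x_0s}\lambda^{|A|}L_A\to0$ in probability. Since $L_\emptyset=1$, we get $\psi_s(\lambda)/s\to1$ and $\varphi_s(\lambda)\to1$. Also, $R^=(d,s)\le s$. Both conclusions for this case now follow from Theorem~\ref{t:exact}.

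Passing to subsequences, it remains to treat the case $\limsup r_2<1$ with $a_2^2\asymp\log d$. Take $A=V\sm\{j\}$ in \eqref{LR}. Then $D(1)-D(x)\sim a_2^2/2$ and $\sqrt{c_1c_2}\,\|\zeta\|\sim a_2$. The $s$ variables $\langle\zeta,\zeta_A\rangle/\|\zeta\|$ are standard Gaussian with common correlation $-1/(s-1)$, so their maximum is $(1+o_P(1))\sqrt{2\log s}$. By the lower tail bound for $\chi^2$, with probability at least $1-1/s$ the last term of \eqref{LR} exceeds $-a_2\sqrt{2(\log s)/s}$ for all $j$. Therefore
\[
\max_j\log\frac{L_{V\sm\{j\}}}{\lambda L_V}\ge\log d-\frac12\big(a_2-\sqrt{2\log s}\big)^2-o_P(\log d),
\]
which tends to infinity. Thus $\varphi_s(\lambda)\to1$, and \eqref{exQ} gives $Q^=(d,s)\to1$.
\end{proof}

\end{document}
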